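# Sharp Limits on the Robustness of Non-Lipschitz Networks without Abstention

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small change to the input of a deep network can move its feature vector a long way. Balcan, Blum, Sharma and Zhang model this by an adversary that moves a feature vector arbitrarily far within a random $k$-dimensional subspace of $\mathbb R^n$. They show that, against any classifier that cannot abstain, this adversary wins with probability nearly $1/2$ on most points of some class. We determine how strong the adversary really is. At every point of every class but one, it wins with probability at least $1-e^{-ck^2}$, where $c>0$ is an absolute constant. The quadratic exponent is optimal: with $K$ classes and $n>3k$, the best achievable worst-class robust accuracy is $\exp(-\Theta(k^2+k\log K))$. The main ingredient is an intersection theorem for real Grassmannians. If no member of one family of $k$-dimensional subspaces meets a member of another family nontrivially, then the product of the measures of the two families is $e^{-\Omega(k^2)}$.

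## 1 Introduction

Deep networks can be fooled by perturbations that a human would not notice (Szegedy et al., 2014). One explanation is that the learned feature map is far from Lipschitz, so that a small ball of inputs has a very long image in feature space. Balcan, Blum, Sharma and Zhang (2023) isolate this effect in their *random feature subspace* model. The adversary is handed a random $k$-dimensional subspace of the feature space $\mathbb R^n$, and may add any vector of that subspace to the test point.

Their central finding is that abstention is necessary in this model. For any classifier that labels all of $\mathbb R^n$ and any $\delta>0$, there is a class such that the adversary wins with probability at least $1/2-\delta$ on a $1-\delta$ fraction of that class (their Theorem 3.1). In contrast, a nearest-neighbor rule that abstains is robust on well-separated data.

The bound $1/2-\delta$ does not improve with $k$ or with the number of classes. It leaves open whether a well-designed decision surface could protect every class a constant fraction of the time, even against an adversary with many directions at its disposal. We show that the protection must vanish as $k$ grows, and we find the optimal rate.

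### 1.1 Our Contributions

All results are for arbitrary measurable classifiers, and the negative results make no assumption on the data.

- We show that at **every point of all classes but one**, the adversary wins with probability at least $1-e^{-ck^2}$. If $n\le 2k$, it wins there with probability one (Theorem 3.1(a)).
- We give an elementary explicit bound: the $i$-th best protected class survives with probability at most $i^{-k}$ (Theorem 3.1(b)). The case $k=1$, $i=2$ gives the theorem of Balcan et al. with $\delta=0$.
- We construct classifiers that **match these bounds** up to constants in the exponent. The optimal worst-class robust accuracy is $e^{-\Theta(k^2)}$ for two classes whenever $n>2k$. For $K$ classes it is $\exp(-\Theta(k^2+k\log K))$ whenever $n>3k$ (Theorem 4.1 and Corollary 4.2).
- We prove an intersection theorem for real Grassmannians (Theorem 3.2), which is the source of the quadratic exponent. The volume of a single decision region, which drives the earlier proof, cannot give an exponent beyond order $k\log k$ (Section 2.2).

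The constant $c$ that we obtain is extremely small. The bound $e^{-ck^2}$ settles the rate, while $i^{-k}$ is the bound to use for practical values of $k$.

### 1.2 Related Work

*Large perturbations in few directions.* The closest work is Balcan et al. (2023), whose model we use unchanged. We know of no later improvement of their negative result. It was inspired by Shamir et al. (2019), who attack hyperplane partitions by changing a few coordinates by arbitrary amounts.

*Bounded attacks in random subspaces.* Fawzi et al. (2016), Dohmatob et al. (2023) and Godfrey et al. (2023) study how the norm of a successful perturbation depends on the dimension of the subspace containing it. Their guarantees assume structure in the classifier, such as bounded curvature, regular gradients or a compact decision region. We assume no such structure, and we do not bound the norm.

*Sampling by random subspaces.* Raz (1999) and Klartag and Regev (2011) show that a random subspace samples the measure of a subset of the sphere accurately. These results concern one set at a time, and so they are subject to the obstruction in Section 2.2.

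*Forbidden intersections of linear maps.* Over finite fields, Ellis, Kindler and Lifshitz (2023) and Kelman, Lindzey and Sheinfeld (2026) bound families of matrices in which no difference has a kernel of a prescribed dimension. Theorem 3.2 is a real counterpart of such statements. Our tame functions play a role similar to the global functions of that literature, but we do not use hypercontractivity.

*Techniques.* We borrow three classical ideas. Replacing a set by an exponential of the distance to it is standard in concentration of measure (Talagrand, 1995). The Fourier argument that typical projections of a measure are smooth is found in Falconer (1980) and Peres and Schlag (2000). Lemma A.1 is a standard interpolation estimate in the spirit of Remez (1936).

## 2 Preliminaries and Threat Model

*Notation.* We write $n$ for the dimension of the feature space and $k$ for that of the adversary's subspace. These are $n_2$ and $n_3$ in Balcan et al. (2023). The set of $k$-dimensional subspaces of $\mathbb R^n$ is $\mathrm{Gr}(n,k)$, and $\mu$ is its uniform probability measure. On any Euclidean space, $\gamma$ is the standard Gaussian measure and $\varphi$ is its density. A *Gaussian matrix* has independent $N(0,1)$ entries, and $\Gamma$ always denotes one. A *frame* is a matrix with orthonormal columns. We write $\mathrm{col}$ for column span, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\mathbb B(z,r)$ for a closed ball.

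We use the following standard facts (see Davidson and Szarek, 2001; Mirsky, 1960; Ball, 1997; Vershynin, 2018).

- **(F1)** An $a\times k$ Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt k$. If $a\ge k$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie in $[\sqrt a-\sqrt k-t,\sqrt a+\sqrt k+t]$.
- **(F2)** If $\gamma(\mathcal K)\ge1/2$, the points at distance at least $t$ from $\mathcal K$ have Gaussian measure at most $e^{-t^2/2}$.
- **(F3)** Ordered singular values satisfy $\sum_i(\sigma_i(G)-\sigma_i(G'))^2\le|G-G'|^2$.
- **(F4)** The unit sphere of $\mathbb R^d$ has an $\epsilon$-net of size at most $(1+2/\epsilon)^d$. A uniform point $\theta$ on it satisfies $\Pr[\langle\theta,u\rangle>\epsilon]\le e^{-d\epsilon^2/2}$ for every unit vector $u$. The unit ball has volume $\omega_d\le(2\pi e/d)^{d/2}$.

### 2.1 The Threat Model

A non-abstaining classifier is a Borel map $f:\mathbb R^n\to[K]$, where $K\ge2$. Consider a test example with feature vector $x$ and true label $y$. The adversary receives $S\sim\mu$, and it wins if some point of $x+S$ has a label other than $y$. The *survival probabilities* of the example and of its class are
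$$q(x,y)=\Pr_{S\sim\mu}[f\equiv y\text{ on }x+S],\qquad q_y=\sup_{x\in\mathbb R^n}q(x,y).$$
The event here is the complement of a projection of a Borel set. It is therefore measurable, and its measure is approached by compact subsets.

Whatever the feature embedding and data distribution, the robust accuracy on class $y$ is at most $q_y$. We write $q_{(1)}\ge\dots\ge q_{(K)}$ for the sorted values.

### 2.2 Discussion and Examples

*One class must be exempt.* A constant classifier protects one class perfectly, so nothing can be said about $q_{(1)}$.

*The volume of one region is not enough.* Balcan et al. attack a class that occupies at most half of a large ball. Consider the region $\{x:|x_1|\le t|x|\}$, with $t$ chosen so that it fills half of each ball about the origin. It contains $S$ exactly when the projection of $e_1$ onto $S$ has length at most $t$. As $n\to\infty$, the probability of this tends to $\Pr[\chi^2_k\le m_0]$, where $m_0$ is the median of $\chi_1^2$. This limit is $\exp(-(\tfrac12+o(1))k\log k)$.

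So a class with half of the volume can survive far more often than $e^{-ck^2}$. To reach the quadratic exponent, we must use the fact that two classes compete for the same space.

## 3 Optimal Negative Results without Abstention

Our main result is the following.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds for all $1\le k\le n$ and every non-abstaining classifier on $\mathbb R^n$.*

*(a) For any two labels $y\ne y'$, we have $q_y\,q_{y'}\le e^{-2ck^2}$. If $n\le2k$, then $q_y\,q_{y'}=0$.*

*(b) $\sum_y q_y^{1/k}\le1$.*

*Consequently, $q_{(i)}\le\min\{e^{-ck^2},\,i^{-k}\}$ for every $i\ge2$.*

Part (a) rests on the next theorem, which we prove in Section 3.1. Call two families $\mathcal A,\mathcal B$ of subspaces *cross-disjoint* if $U\cap V=\{0\}$ for all $U\in\mathcal A$ and $V\in\mathcal B$.

**Theorem 3.2.** *There are absolute constants $c_1>0$ and $k_0$ such that, for $k\ge k_0$ and $N\ge2k$, any cross-disjoint Borel families $\mathcal A,\mathcal B\subseteq\mathrm{Gr}(N,k)$ satisfy $\mu(\mathcal A)\mu(\mathcal B)\le e^{-c_1k^2}$.*

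*Proof of Theorem 3.1.* For each label $y$, fix a point $a_y$ and a compact family $\mathcal A_y$ of subspaces $S$ with $f\equiv y$ on $a_y+S$. It suffices to prove both parts with $\mu(\mathcal A_y)$ in place of $q_y$. We discard labels whose family is empty. The remaining points $a_y$ are distinct, since $f(a_y)=y$.

We start with (b). Let $\mathcal C_y$ be the union of the subspaces in $\mathcal A_y$, which is a closed cone. Since $k$ independent Gaussian vectors span a uniform subspace, $\mu(\mathcal A_y)\le\gamma(\mathcal C_y)^k$.

Suppose that $\gamma(\mathcal C_y\cap\mathcal C_{y'})>0$ for some $y\ne y'$, and put $e=a_{y'}-a_y$. By Fubini's theorem, the intersection contains two points $v$ and $v+te$ with $t>0$. The point
$$a_y+(v+te)/t=a_{y'}+v/t$$
would then have both labels. So the cones are disjoint up to null sets, and $\sum_y\mu(\mathcal A_y)^{1/k}\le\sum_y\gamma(\mathcal C_y)\le1$.

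For (a), the flats $a_y+U$ and $a_{y'}+V$ are disjoint whenever $U\in\mathcal A_y$ and $V\in\mathcal A_{y'}$. Equivalently, $e\notin U+V$, and in particular $k<n$. After a rotation, $e$ is parallel to the last coordinate axis.

Define $\bar{\mathcal A}_y\subseteq\mathrm{Gr}(n-1,k)$ to consist of the spaces $\mathrm{col}(G)$, with $G\in\mathbb R^{(n-1)\times k}$ of full column rank, for which
$$\left\{g\in\mathbb R^k:\ \mathrm{col}\begin{pmatrix}G\\ g^\top\end{pmatrix}\in\mathcal A_y\right\}$$
has positive Lebesgue measure. This condition does not depend on the basis $G$. Taking $G$ and $g$ Gaussian shows that $\mu(\bar{\mathcal A}_y)\ge\mu(\mathcal A_y)$. Define $\bar{\mathcal A}_{y'}$ in the same way.

These two families are cross-disjoint. Otherwise, $G\theta=G'\theta'\ne0$ for bases $G,G'$ of a member of each. Fix an admissible last row $g'$ for $G'$. The admissible rows $g$ for $G$ do not all lie in a hyperplane, so one of them has $\langle g,\theta\rangle\ne\langle g',\theta'\rangle$. The vectors $(G\theta,\langle g,\theta\rangle)$ and $(G'\theta',\langle g',\theta'\rangle)$ then differ by a nonzero multiple of $e$. This contradicts $e\notin U+V$.

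If $n\le2k$, any two $k$-dimensional subspaces of $\mathbb R^{n-1}$ meet nontrivially, so one of the two projected families is empty. If $n>2k$ and $k\ge k_0$, we apply Theorem 3.2. If $k<k_0$, part (b) gives $q_yq_{y'}\le4^{-k}\le e^{-k^2/k_0}$. Hence (a) holds with $2c=\min\{c_1,1/k_0\}$. ∎

**Remark 1.** Balcan et al. state their theorem for a random ray. The proof of (b) uses only positive multiples of the two directions, so it also applies to rays. The survival probabilities of the classes against a random ray therefore sum to at most one.

### 3.1 An Intersection Theorem for Real Subspaces

The families in Theorem 3.2 can be arbitrarily irregular, and yet we need an exact intersection. We therefore replace each family by a weight that decays exponentially with the distance to the family in a rank metric. It then suffices to find two subspaces of large weight that share $s$ dimensions, where $s$ is a small multiple of $k$. We create the shared dimensions one at a time, and show that most of them cost very little weight.

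Throughout, $k$ exceeds a sufficiently large absolute constant, and $\lambda=600k$.

**Definition 1.** A Borel function $h:\mathbb R^{s\times d}\to(0,\infty)$ is *tame* if $h(X)\le e^{\lambda\,\mathrm{rank}(X-X')}h(X')$ for all $X,X'$. For a unit vector $\theta\in\mathbb R^d$ and $z\in\mathbb R^s$, put
$$h_\theta(z)=\frac{\mathbb E\,h\big(z\theta^\top+\Gamma(I-\theta\theta^\top)\big)}{\mathbb E\,h(\Gamma)}.$$

Thus $h_\theta(z)$ is the factor by which the mean of $h$ changes when we condition on $\Gamma\theta=z$. The two arguments of $h$ differ by rank at most one, so we always have
$$e^{-\lambda}\le h_\theta(z)\le e^{\lambda}.\tag{1}$$
The key lemma says that a much better lower bound usually holds, and for two functions at the same $z$.

**Lemma 3.3.** *There is an absolute constant $\beta\in(0,1/100)$ with the following property. Let $1\le s\le\beta k/2$ and $k/2\le d\le k$. There is a ball $\mathbb B_*\subset\mathbb R^s$, depending only on $k$ and $s$, and for each tame $h$ on $\mathbb R^{s\times d}$ there is a set $\mathrm{Bad}(h)$ of unit vectors, such that:*

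*(i) a uniform unit vector lies in $\mathrm{Bad}(h)$ with probability at most $e^{-\beta k}$;*

*(ii) if $h,h'$ are tame, $\theta\notin\mathrm{Bad}(h)$ and $\theta'\notin\mathrm{Bad}(h')$, then $\min\{h_\theta(z),h'_{\theta'}(z)\}\ge e^{-k}$ for at least a $4^{-s}$ fraction of the points $z\in\mathbb B_*$.*

The set $\mathrm{Bad}(h)$ is defined by inequalities between integrals of $h$, so all the events considered below are measurable. We now fix
$$j=\lfloor\beta k/256\rfloor,\qquad s=8j,\qquad m=2k-s.$$

On $\mathrm{Gr}(2k,k)$ we use the metric $\Delta(U,V)=k-\dim(U\cap V)$. For matrices $G,G'$ of full column rank,
$$\Delta(\mathrm{col}\,G,\mathrm{col}\,G')\le\mathrm{rank}(G-G'),\tag{2}$$
because $G$ maps $\ker(G-G')$ injectively into both column spans.

Let $\mathcal A$ be a nonempty compact family. For an $m\times k$ frame $Q$ and $X\in\mathbb R^{s\times k}$, define
$$U(Q,X)=\mathrm{col}\begin{pmatrix}\sqrt k\,Q\\X\end{pmatrix},\qquad \Phi^{\mathcal A}_Q(X)=\exp\big(-\lambda\,\Delta(U(Q,X),\mathcal A)\big).$$
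The function $\Delta(\cdot,\mathcal A)$ is lower semicontinuous, and hence Borel. By (2), $\Phi^{\mathcal A}_Q$ is tame. We call $Q$ *rich for $\mathcal A$* if
$$\mathbb E\,\Phi_Q^{\mathcal A}(\Gamma)\ge e^{-\lambda j-64ks}.$$

**Lemma 3.4.** *A uniform $m\times k$ frame is rich for $\mathcal A$ with probability at least $\mu(\mathcal A)-e^{-ks}-e^{-jk/288}$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.2.* Put $\alpha=e^{-\beta kj/8}$, so that $\alpha\le e^{-\beta^2k^2/4096}$. We will prove that
$$\min\{\mu(\mathcal A),\mu(\mathcal B)\}\le\alpha\quad\text{for all cross-disjoint }\mathcal A,\mathcal B\subseteq\mathrm{Gr}(2k,k).\tag{3}$$

This implies the theorem for every $N\ge2k$. Indeed, let $U,V$ be independent and uniform in $\mathrm{Gr}(N,k)$. Their sum $E$ has dimension $2k$ almost surely. By rotation invariance, each of $U$ and $V$ is uniform in $E$ conditionally on $E$. Applying (3) inside $E$ gives $\Pr[U\in\mathcal A,V\in\mathcal B\mid E]\le\alpha$. Averaging over $E$ gives $\mu(\mathcal A)\mu(\mathcal B)\le\alpha$.

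Suppose that (3) fails. Passing to subsets, we may assume that $\mathcal A$ and $\mathcal B$ are compact and have measure at least $\alpha$.

*Step 1: a random experiment.* Draw independent uniform $m\times k$ frames $Q$ and $Q'$. Almost surely, their column spans intersect in dimension $2k-m=s$. Draw a uniform orthonormal basis $w_1,\dots,w_s$ of the intersection, and put
$$\theta_t=Q^\top w_t,\qquad\theta'_t=Q'^\top w_t.$$
Independently of all this, draw $z_1,\dots,z_s$ independently and uniformly from $\mathbb B_*$.

Given $Q$, the vectors $\theta_1,\dots,\theta_s$ form a uniform $k\times s$ frame. To see this, let $O$ be an orthogonal $k\times k$ matrix. The orthogonal map $QOQ^\top+I-QQ^\top$ preserves both $\mathrm{col}(Q)$ and the law of $Q'$, and it replaces each $\theta_t$ by $O\theta_t$. The same holds for the $\theta'_t$ given $Q'$.

Let $P_t$ be the orthogonal projection onto $\{\theta_1,\dots,\theta_t\}^\perp$. For $0\le t\le s$, define
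$$M_t=\mathbb E_\Gamma\,\Phi_Q^{\mathcal A}\Big(\sum_{i\le t}z_i\theta_i^\top+\Gamma P_t\Big).$$
Define $M'_t$ in the same way from $\mathcal B$, $Q'$ and the $\theta'_i$, using the same points $z_i$.

*Step 2: the final product is always small.* Suppose that $X\theta_i=z_i=X'\theta'_i$ for all $i\le s$. Then $U=U(Q,X)$ and $V=U(Q',X')$ both contain the $s$ independent vectors $(\sqrt k\,w_i,z_i)$, so $\Delta(U,V)\le k-s$. Every member of $\mathcal A$ is at distance $k$ from every member of $\mathcal B$. By the triangle inequality, $\Delta(U,\mathcal A)+\Delta(V,\mathcal B)\ge s$. Hence
$$M_sM'_s\le e^{-\lambda s}=e^{-600ks}.\tag{4}$$

*Step 3: many bad rounds are very unlikely.* For $1\le t\le s$, let $d=k-t+1$. Choose a $k\times d$ frame $O_t$ with $O_tO_t^\top=P_{t-1}$, as a Borel function of $\theta_1,\dots,\theta_{t-1}$. The function
$$h^{(t)}(Y)=\Phi_Q^{\mathcal A}\Big(\sum_{i<t}z_i\theta_i^\top+YO_t^\top\Big),\qquad Y\in\mathbb R^{s\times d},$$
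is tame. With $\vartheta_t=O_t^\top\theta_t$, it satisfies
$$M_t/M_{t-1}=h^{(t)}_{\vartheta_t}(z_t).\tag{5}$$
Call round $t$ *bad for $\mathcal A$* if $\vartheta_t\in\mathrm{Bad}(h^{(t)})$. Define *bad for $\mathcal B$* symmetrically.

Condition on $Q$ and on $(\theta_i,z_i)_{i<t}$, but not on $Q'$. This determines $h^{(t)}$, and it determines which earlier rounds were bad for $\mathcal A$. It leaves $\vartheta_t$ uniform on the sphere. By Lemma 3.3(i), round $t$ is bad for $\mathcal A$ with conditional probability at most $e^{-\beta k}$.

So any $j$ specified rounds are all bad for $\mathcal A$ with probability at most $e^{-\beta kj}$. The same holds for $\mathcal B$. By a union bound,
$$\Pr[\text{one of the families has at least }j\text{ bad rounds}]\le2\cdot2^se^{-\beta kj}.\tag{6}$$

*Step 4: all other rounds can be cheap.* Call round $t$ *acceptable* if it is bad for one of the families, or if both $M_t/M_{t-1}$ and $M'_t/M'_{t-1}$ are at least $e^{-k}$.

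Now condition on $Q$, $Q'$, the whole basis $w_1,\dots,w_s$, and $z_1,\dots,z_{t-1}$. This determines whether round $t$ is bad, and it leaves $z_t$ uniform in $\mathbb B_*$. By (5) and Lemma 3.3(ii), the round is acceptable with conditional probability at least $4^{-s}$.

By Lemma 3.4, $Q$ is rich for $\mathcal A$ with probability at least $\alpha/2$. Independently, the same holds for $Q'$ and $\mathcal B$. Since $s^2\le\beta kj/4$, we obtain
$$\Pr[\text{both frames are rich and all rounds are acceptable}]\ge\frac{\alpha^2}{4}\,4^{-s^2}\ge\frac14e^{-3\beta kj/4}.\tag{7}$$

Since $2^s=256^j$ and $k$ is large, the bound in (7) exceeds the bound in (6). So with positive probability both frames are rich, all rounds are acceptable, and fewer than $2j$ rounds are bad.

Consider such an outcome. By (1) and (5), a bad round multiplies $M_tM'_t$ by at least $e^{-2\lambda}$. Every other round multiplies it by at least $e^{-2k}$. As $\lambda j=75ks$,
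$$M_sM'_s\ge e^{-2\lambda j-128ks}\cdot e^{-4\lambda j}\cdot e^{-2ks}=e^{-580ks}.$$
This contradicts (4), and (3) follows. ∎

### 3.2 Adversaries with Bounded Density

Balcan et al. extend their positive results to subspaces that are not uniformly distributed. Our negative result extends in the same way.

**Corollary 3.5.** *Suppose that the law of $S$, which may depend on the test point, has density at most $\kappa$ with respect to $\mu$. For any non-abstaining classifier, the adversary wins with probability at least $1-\kappa\min\{e^{-ck^2},2^{-k}\}$ at every point of all classes but one.*

*Proof.* The change of measure multiplies each survival probability by at most $\kappa$. Now apply Theorem 3.1. ∎

In particular, the success probability tends to one even if $\kappa$ is as large as $e^{ck^2/2}$.

## 4 Matching Positive Results without Abstention

We now show that the exponents in Theorem 3.1 have the right order. The construction protects a whole ball for each class, so it does not rely on the data being concentrated at single points.

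**Theorem 4.1.** *There is an absolute constant $C$ with the following property. For $K\ge2$ and $n>2k$, there are unit balls $\mathbb B_1,\dots,\mathbb B_K$ and a non-abstaining classifier such that*
$$q(x,y)\ge(CK)^{-k^2}\qquad\text{for all }y\in[K]\text{ and }x\in\mathbb B_y.$$
*If $n>3k$, there is also such a construction with $q(x,y)\ge C^{-k^2}K^{-2k}$.*

*Proof.* Let $r\in\{k,2k\}$ satisfy $n\ge k+r+1$. Suppose that we have $\epsilon\in(0,1]$ and matrices $A_1,\dots,A_K\in\mathbb R^{r\times k}$ with
$$\|A_y\|\le1,\qquad|(A_y-A_{y'})u|\ge3\epsilon|u|\quad\text{for all }u\text{ and all }y\ne y'.\tag{8}$$
We first build a classifier from these matrices, and then show that they exist.

*The classifier.* Write the first $k+r+1$ coordinates of a point as $(u,v,w)\in\mathbb R^k\times\mathbb R^r\times\mathbb R$. Fix any $D>12/\epsilon+4$, and let
$$\mathcal R_y=\big\{x:\ |v-A_yu|\le\epsilon|u|+3,\ \ |w-yD|\le|u|+2\big\}.$$
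A point in two of these regions would satisfy $3\epsilon|u|\le2\epsilon|u|+6$ and $D\le2|u|+4$, which is impossible. Give $\mathcal R_y$ the label $y$, and give all remaining points the label $1$. Let $\mathbb B_y$ be the unit ball whose center has $w=yD$ and all other coordinates zero.

*The survival probability.* Let $S$ be the column span of an $n\times k$ Gaussian matrix. Denote its first three blocks of rows by $G_1$, $G_2$ and $g^\top$, of heights $k$, $r$ and $1$. Consider the event
$$\|G_1-2\sqrt k\,I\|\le\sqrt k,\qquad\|G_2-A_yG_1\|\le\epsilon\sqrt k,\qquad|g|\le\sqrt k.\tag{9}$$
On this event, the singular values of $G_1$ lie in $[\sqrt k,3\sqrt k]$. So every vector of $S$ satisfies $|v-A_yu|\le\epsilon|u|$ and $|w|\le|u|$. By the triangle inequality, $\mathbb B_y+S\subseteq\mathcal R_y$.

For a symmetric set $\mathcal K\subseteq\mathbb R^{a\times k}$ and $0<t\le1$, comparing densities gives
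$$\gamma(M+\mathcal K)\ge e^{-|M|^2/2}\gamma(\mathcal K),\qquad\gamma(t\mathcal K)\ge t^{ak}\gamma(\mathcal K).$$
If $a\le2k$, then (F1) and Markov's inequality give $\Pr[\|\Gamma\|\le5\sqrt k]\ge1/2$. So for $\|M\|\le3\sqrt k$,
$$\Pr\big[\|\Gamma-M\|\le t\sqrt k\big]\ge\tfrac12e^{-9k^2/2}(t/5)^{ak}.$$
Apply this to $G_1$, then to $G_2$ given $G_1$, and then to $g^\top$. It follows that (9) has probability at least $C_0^{-k^2}\epsilon^{rk}$ for an absolute constant $C_0$.

*The matrices.* For $r=k$, take $A_y=(y/K)I$ and $\epsilon=1/(3K)$. This proves the first claim.

For $r=2k$, take $\epsilon=K^{-1/k}/6000$ and choose the matrices one at a time. The candidate $A=\Gamma/(5\sqrt k)$ has $\|A\|\le1$ with probability at least $1/2$. Suppose that it does, but that it violates (8) with an earlier matrix $A_y$. Then $|(A-A_y)u|\le5\epsilon$ for some $u$ in a fixed $\epsilon$-net of the unit sphere.

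For given $u$ and $y$, this places the Gaussian vector $\Gamma u\in\mathbb R^{2k}$ in a fixed ball of radius $25\epsilon\sqrt k$. The probability of that is at most
$$(2\pi)^{-k}\,\frac{\pi^k}{k!}\,(625\epsilon^2k)^k\le(850\epsilon^2)^k.$$
A union bound gives total probability at most $K(3/\epsilon)^k(850\epsilon^2)^k=0.425^k<1/2$. So a valid next matrix always exists. Since $\epsilon^{2k^2}=6000^{-2k^2}K^{-2k}$, the second claim follows. ∎

Let $\mathsf{OPT}(n,k,K)=\sup_f\min_yq_y$. This is the best worst-class robust accuracy that can be achieved without abstention, even if we may choose the data distribution as well as the classifier.

**Corollary 4.2.** *With absolute implied constants,*
$$\mathsf{OPT}(n,k,K)=\begin{cases}0,&\text{if }n\le2k;\\ \exp(-\Theta(k^2)),&\text{if }n>2k\text{ and }K=2;\\ \exp(-\Theta(k^2+k\log K)),&\text{if }n>3k.\end{cases}$$
*Moreover, $\mathsf{OPT}(n,1,K)=1/K$ for all $n\ge3$.*

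*Proof.* The three cases follow from Theorems 3.1 and 4.1. For $k=1$, the upper bound is Theorem 3.1(b). For the lower bound, split the lines through the origin of $\mathbb R^2$ into $K$ sectors of equal measure. Label each $x$ with $(x_1,x_2)\ne0$ by the sector of $(x_1,x_2)$. Label the point $ye_3$ by $y$, and all remaining points by $1$. Then $q(ye_3,y)=1/K$ for every $y$. ∎

Thus the constant $1/2$ of Balcan et al. is optimal only for two classes and a one-dimensional adversary.

## 5 Discussion and Conclusion

We have determined the optimal robustness of non-abstaining classifiers in the random feature subspace model, up to constants in the exponent. This holds for two classes in all dimensions, and for any number of classes when $n\le2k$ or $n>3k$.

The result widens the known gap between classifiers that can abstain and those that cannot. Take the balls of Theorem 4.1 with $D$ large, and use their centers as training points. The nearest-neighbor rule of Balcan et al. with threshold $2$ never abstains on these balls. By their Theorem 4.1, its robust accuracy on every class is at least $1-Ke^{-\Omega(n)}$. Without abstention, every class but one has robust accuracy at most $e^{-ck^2}$.

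Two questions remain open. The first is the best constant in front of $k^2$, which our proof makes no attempt to approach. The second is the dependence on $K$ when $2k<n\le3k$, where our bounds are $K^{-k}$ and $(CK)^{-k^2}$.

## Appendix A. Technical Lemmas for Section 3

We first show that a function with a small high-order derivative cannot be large at one point and tiny on a large set.

**Lemma A.1.** *Let $\ell\ge1$, and let $\psi:[0,1]\to[0,\infty)$ be $C^\ell$. Suppose that $\psi(0)\ge a>0$ and $|\psi^{(\ell)}|\le\ell!\,a/2$. Then $\{t:\psi(t)\le22^{-\ell}a\}$ has measure less than $1/4$.*

*Proof.* Otherwise, we can greedily choose points $t_1<\dots<t_\ell$ of this closed set with consecutive gaps at least $1/(4\ell)$. Interpolate $\psi$ at these nodes by a polynomial of degree at most $\ell-1$.

The interpolation error at $0$ is at most $\sup|\psi^{(\ell)}|/\ell!\le a/2$. The $i$-th Lagrange basis polynomial has absolute value at most $(4\ell)^{\ell-1}/((i-1)!(\ell-i)!)$ at $0$. These bounds sum to $(8\ell)^{\ell-1}/(\ell-1)!\le(8e)^\ell/8$. Since $8e<22$, we get $\psi(0)\le a/2+a/8$, a contradiction. ∎

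### A.1 Proof of Lemma 3.3

Set
$$L=e^{2402},\quad T=L\sqrt k,\quad\ell=\lfloor k/8\rfloor,\quad R=\frac{\ell}{500T},\quad\eta=\frac1{4500L^2},\quad\beta=\frac{\eta^2}{64},$$
and let $\mathbb B_*=\mathbb B(0,2R)\subset\mathbb R^s$. For large $k$, we have
$$R/T\ge\eta,\qquad R^2\le k/100,\qquad s\le\ell,\qquad2\ell+2s+1\le d.$$

Normalize $h$ so that $\mathbb Eh(\Gamma)=1$, and let $X$ have law $h\,d\gamma$. For a fixed unit vector $\theta$, the vector $X\theta$ has density $p_\theta=h_\theta\varphi$ on $\mathbb R^s$. Applying (1) to transposes shows that, for each unit vector $u\in\mathbb R^s$, the vector $X^\top u$ has a density $g_u\le e^\lambda\varphi$ on $\mathbb R^d$. The characteristic functions are related by
$$\hat p_\theta(ru)=\mathbb E\,e^{ir\langle u,X\theta\rangle}=\hat g_u(r\theta).$$

Let $\rho_\theta(r)\in[0,1]$ be the average of $|\hat p_\theta(ru)|^2$ over unit vectors $u$. Define $\mathrm{Bad}(h)$ to be the set of $\theta$ that violate at least one of the conditions
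$$\int_0^\infty\rho_\theta(r)\,r^{d-1}dr\le T^d,\tag{10}$$
$$\Pr_X\big[|X\theta|\le R\big]\ge1/2.\tag{11}$$

*Proof of (i).* By Plancherel's theorem and the bound on $g_u$,
$$\int_{\mathbb R^d}|\hat g_u(\xi)|^2d\xi\le e^{2\lambda}\int_{\mathbb R^d}e^{-|\xi|^2}d\xi.$$
Passing to polar coordinates and averaging over $u$ gives
$$\mathbb E_\theta\int_0^\infty\rho_\theta(r)\,r^{d-1}dr\le e^{2\lambda}\int_0^\infty e^{-r^2}r^{d-1}dr\le e^{1200k}k^{d/2}.$$
Since $d\ge k/2$, we have $T^d\ge e^{1201k}k^{d/2}$. By Markov's inequality, (10) fails with probability at most $e^{-k}$.

For (11), let $\theta$ be uniform and independent of $X$. Fix a $1/2$-net of the unit sphere of $\mathbb R^s$, of size at most $5^s$. If $|X\theta|>R$, then $\langle X^\top u,\theta\rangle>R/2$ for some $u$ in the net. For each $u$, the bound on $g_u$ gives
$$\Pr\big[|X^\top u|>T\big]\le e^\lambda\,2^{d/2}e^{-T^2/4}\le e^{-k}.$$
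For any fixed $x$ with $|x|\le T$, (F4) gives
$$\Pr_\theta\big[\langle x,\theta\rangle>R/2\big]\le e^{-d\eta^2/8}\le e^{-4\beta k}.$$
By Markov's inequality, (11) fails with probability at most $2\cdot5^s(e^{-k}+e^{-4\beta k})$. Since $5^s\le e^{\beta k}$, the two failure probabilities sum to at most $e^{-\beta k}$ for large $k$.

*Proof of (ii).* Let $\theta\notin\mathrm{Bad}(h)$. We first show that $p_\theta$ is smooth. In polar coordinates on $\mathbb R^s$, use $\rho_\theta\le1$ for $r\le T$. For $r>T$, use the Cauchy–Schwarz inequality and (10). This gives
$$\begin{aligned}\int_{\mathbb R^s}|\xi|^\ell|\hat p_\theta(\xi)|\,d\xi&\le s\omega_s\int_0^\infty r^{\ell+s-1}\sqrt{\rho_\theta(r)}\,dr\\&\le s\omega_s\left[T^{\ell+s}+T^{d/2}\Big(\int_T^\infty r^{2\ell+2s-d-1}dr\Big)^{1/2}\right]\\&\le2s\omega_sT^{\ell+s}.\end{aligned}$$
By Fourier inversion, $p_\theta$ agrees almost everywhere with a nonnegative $C^\ell$ function $p$. Its directional derivatives satisfy
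$$|\partial_v^\ell p|\le2s\omega_s(2\pi)^{-s}T^{s}(T|v|)^\ell.$$

Put $b=1/(2\omega_sR^s)$. We use (F4) together with $\ell!\ge(\ell/e)^\ell$ and $(ex/s)^s\le e^x$. For $|v|\le2R$, these give
$$\frac{|\partial_v^\ell p|}{\ell!\,b}\le4s\Big(\frac{eTR}{s}\Big)^s\Big(\frac{2eTR}{\ell}\Big)^\ell\le4s\,e^{\ell/500}\Big(\frac e{250}\Big)^\ell\le4\ell\cdot90^{-\ell}\le\frac12\,22^{-\ell}.\tag{12}$$
By (11), there is a point $z_0\in\mathbb B(0,R)$ with $p(z_0)\ge b$. In the same way, $h'$ and $\theta'$ give a function $p'$ satisfying (12) and a point $z'_0\in\mathbb B(0,R)$ with $p'(z'_0)\ge b$.

Apply Lemma A.1 with $a=b$ on the segment joining $z_0$ and $z'_0$. We apply it to $p$ starting from $z_0$, and to $p'$ starting from $z'_0$. The two exceptional sets cover less than half of the parameter interval. So there is a point $z_*\in\mathbb B(0,R)$ at which both $p$ and $p'$ are at least $22^{-\ell}b$.

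Next, fix $v$ with $|v|=R$. By (12), Lemma A.1 applies with $a=22^{-\ell}b$ to both $p(z_*+tv)$ and $p'(z_*+tv)$. So both exceed $22^{-2\ell}b$ on a set of $t\in[0,1]$ of measure at least $1/2$.

In polar coordinates about $z_*$, these points make up at least a fraction $\int_0^{1/2}st^{s-1}dt=2^{-s}$ of $\mathbb B(z_*,R)$. That ball lies in $\mathbb B_*$ and has a $2^{-s}$ fraction of its volume. So the points make up at least a $4^{-s}$ fraction of $\mathbb B_*$.

Finally, $\varphi\le(2\pi)^{-s/2}$. So at almost every one of these points,
$$h_\theta(z)\ge(2\pi)^{s/2}\,22^{-2\ell}b\ge\frac12\,22^{-2\ell}\Big(\frac s{eR^2}\Big)^{s/2}\ge\frac12\,22^{-k/4}e^{-R^2/2}\ge e^{-k}.$$
The same bound holds for $h'_{\theta'}(z)$. ∎

### A.2 Proof of Lemma 3.4

Let $G$ be an $m\times k$ Gaussian matrix, with polar decomposition $G=QH$, where $H=(G^\top G)^{1/2}$. Then $Q$ is a uniform frame. Define
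$$\mathcal F_G=\left\{X\in\mathbb R^{s\times k}:\ \mathrm{col}\begin{pmatrix}G\\X\end{pmatrix}\in\mathcal A\right\}.$$
Since $\mathbb E\,\gamma(\mathcal F_G)=\mu(\mathcal A)$, we have $\gamma(\mathcal F_G)\ge e^{-ks}$ with probability at least $\mu(\mathcal A)-e^{-ks}$.

Let $\mathcal K$ be the set of $m\times k$ matrices with all singular values in $[\sqrt k/3,3\sqrt k]$. Since $1.96k\le m\le2k$, (F1) gives $\gamma(\mathcal K)\ge1/2$ for large $k$. If $G$ has at least $j$ singular values outside $[\sqrt k/4,4\sqrt k]$, then by (F3) its distance from $\mathcal K$ is at least $\sqrt{jk}/12$. By (F2), this has probability at most $e^{-jk/288}$.

It remains to show that $Q$ is rich whenever $\gamma(\mathcal F_G)\ge e^{-ks}$ and fewer than $j$ singular values lie outside $[\sqrt k/4,4\sqrt k]$. Obtain $\tilde H$ from $H$ by replacing each of these exceptional eigenvalues with $\sqrt k$. Then $\mathrm{rank}(H-\tilde H)\le j$, and the symmetric matrix $J=\sqrt k\,\tilde H^{-1}$ has all its eigenvalues in $[1/4,4]$.

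For $X\in\mathcal F_G$, the subspace
$$U(Q,XJ)=\mathrm{col}\begin{pmatrix}Q\tilde H\\X\end{pmatrix}$$
is within distance $j$ of $\mathcal A$, by (2). Hence $\Phi_Q^{\mathcal A}\ge e^{-\lambda j}$ on the set $\mathcal F_GJ$.

To bound the measure of this set, note that
$$\gamma\{|X|^2>8ks\}\le2^{ks/2}e^{-2ks}\le\tfrac12e^{-ks}.$$
The map $X\mapsto XJ$ has Jacobian at least $4^{-ks}$, and $|XJ|^2\le16|X|^2$. A change of variables therefore gives
$$\gamma(\mathcal F_GJ)\ge4^{-ks}\int_{\mathcal F_G}e^{-15|X|^2/2}\,d\gamma(X)\ge4^{-ks}\,e^{-60ks}\cdot\tfrac12e^{-ks}\ge e^{-64ks}.$$
So $\mathbb E\,\Phi_Q^{\mathcal A}(\Gamma)\ge e^{-\lambda j-64ks}$, and $Q$ is rich. ∎
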